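# A Short Convergence Proof for Stochastic Approximation in Smoothed Network Pricing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the convergence theorem of Kunnumkal and Topaloglu (2010) for pricing over an airline network. The setting is their smoothed problem, with fractional sales, a demand response that is Lipschitz together with its derivative, independent uniform capacity perturbations and bounded prices. For step sizes that are square summable but not summable, they show that projected stochastic gradient ascent approaches the set of Kuhn Tucker points in probability, provided that this set is connected. Our approach freezes the constraints that bind along a sample path and observes that doing so changes the expected revenue only to second order. The resulting inequality identifies the gradient of the objective function, and it is also the inequality that a direct convergence argument needs. The proof uses no theorem on stochastic approximation, martingale convergence or the interchange of derivatives and expectations. Under the same assumptions on the model and step sizes, it gives convergence to the Kuhn Tucker set with probability one, whether or not this set is connected.

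Simulation offers a convenient way to set prices on an airline network. One generates a stream of customers, differentiates the revenue from this stream and moves the prices a small distance along the derivative. Kunnumkal and Topaloglu (2010) develop such an algorithm for a smoothed model, and their Proposition 1 establishes its convergence. Their proof rests on three auxiliary propositions, five lemmas, a result of Glasserman (1994) on differentiating expectations and Theorem 6.3.1 of Kushner and Clark (1978). In this paper, we prove their result from first principles with one auxiliary proposition.

Two obstacles have to be dealt with. First, the gradient of the sample revenue jumps when a price change alters which constraint binds. The original proof tracks these jumps through the recursions for the price and capacity derivatives. We compare revenues instead. A price change of size $h$ alters the binding constraints with probability $O(h)$, and ignoring the alteration misstates the revenue by $O(h)$, so the expected error is $O(h^2)$. Second, projection on to the feasible prices biases the steps, which makes the expected revenue an awkward measure of progress. We measure progress by the best expected revenue attainable after paying a quadratic penalty for changing the prices. The penalty absorbs the $O(h^2)$ error.

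The first part of our argument has its roots in simulation optimization. Random capacity perturbations are used by van Ryzin and Vulcano (2008) and Topaloglu (2008). Lemmas 7 and 8 of Kunnumkal and Topaloglu (2010) bound the probability that the binding constraint changes in a given period, and our estimate of near ties uses the uniform density in the same way. The principle that rare and small changes in the structure of a sample path do not bias its derivative is classical in perturbation analysis; see Cao (1985) and Glasserman (1991).

The second part draws on nonconvex optimization. Our measure of progress is the Moreau envelope, and the one step calculation in (6) is from the proof of Theorem 2.1 in Davis and Drusvyatskiy (2018). Li and Milzarek (2022) use this envelope to prove almost sure stationarity for proximal stochastic gradient methods with no connectedness assumption, so conclusions of this strength are already known for smooth objective functions. They allow more general noise, and their proof uses the Lipschitz continuity of the gradient of the envelope, martingale convergence theorems and a level crossing argument. We avoid these tools by using bounded stochastic gradients and following the gap between the envelope and the objective function. The fact about sequences that ends our proof appears in Alber, Iusem and Solodov (1998). We derive it by summing the increments of a square, a device that Bottou, Curtis and Nocedal (2018) also use for gradient norms.

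This paper contributes the following. 1) We replace the separate analyses of unbiasedness and Lipschitz continuity of the gradient with one comparison of two sample revenues. 2) We pass from this comparison to convergence by an elementary argument, which removes the need for the theorem of Kushner and Clark (1978). 3) At no extra cost, the conclusion for the smoothed problem holds with probability one and without connectedness.

We proceed in the following order. Section 1 recalls the smoothed problem. Section 2 defines frozen revenues and relates them to the stochastic gradient. Section 3 states the algorithm and proves its convergence, and Section 4 concludes. Appendix A proves the auxiliary proposition.

## 1 Problem Formulation

We use the model and assumptions of Kunnumkal and Topaloglu (2010). There are finite sets of flight legs $\mathcal L$, itineraries $\mathcal J$ and time periods $\mathcal T=\{1,\ldots,\tau\}$. Itinerary $j$ has price $p_j$ and uses the legs in $\mathcal L_j\subseteq\mathcal L$. The customer in period $t$ wants itinerary $j_t$ and has reservation price $q_t$. We write $a_t\in\{0,1\}^{|\mathcal L|}$ for the indicator vector of $\mathcal L_{j_t}$. A period without a customer is represented by $j_t=\varnothing$, with $\mathcal L_\varnothing$ empty and $p_\varnothing=0$. The value of $q_t$ is then immaterial and we take it to be zero.

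At the start of period $t$, leg $i$ receives additional capacity $\alpha_{it}$. The variables $\{\alpha_{it}\}$ are uniform on $[0,\epsilon]$ for a fixed $\epsilon>0$, and they are independent of each other and of $\{(j_t,q_t):t\in\mathcal T\}$. The pairs $(j_t,q_t)$ may be arbitrarily dependent across periods. We collect all of the randomness in $\omega=\{(j_t,q_t,\alpha_t):t\in\mathcal T\}$.

The customer in period $t$ asks for the fraction $\theta(q_t-p_{j_t})$ of a ticket. Here $\theta:\Re\to[0,1]$ is increasing and differentiable, with limits zero at $-\infty$ and one at $\infty$, and both $\theta$ and its derivative $\dot\theta$ are Lipschitz. Starting from given capacities $x_1$, the sales $u_t$ and remaining capacities $x_t$ are determined by

$$c_{0t}=\theta(q_t-p_{j_t}),\qquad c_{it}=x_{it}+\alpha_{it}\quad\text{for } i\in\mathcal L_{j_t}, \tag{1}$$

$$u_t=\min\big\{c_{it}: i\in\{0\}\cup\mathcal L_{j_t}\big\},\qquad x_{t+1}=x_t+\alpha_t-a_t\,u_t, \tag{2}$$

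where the index $0\notin\mathcal L$ stands for demand. We call the numbers in (1) the *candidates* in period $t$. All of these quantities are functions of $p\in\Re^{|\mathcal J|}$ and $\omega$. The total revenue and its expectation are

$$R(p,\omega)=\sum_{t\in\mathcal T}p_{j_t}\,u_t,\qquad f(p)=\mathbb E\{R(p,\omega)\}. \tag{3}$$

Given finite price ceilings $\bar p$, we let $\mathcal P=\prod_{j\in\mathcal J}[0,\bar p_j]$ and consider the problem

$$\max_{p\in\mathcal P}f(p). \tag{4}$$

Appendix A shows that $f$ is differentiable at every point of $\mathcal P$. The set of Kuhn Tucker points of problem (4) is then

$$\Theta=\{p\in\mathcal P:\nabla f(p)\cdot(r-p)\le0\text{ for all }r\in\mathcal P\}.$$

This agrees with the usual definition, with the positive and negative parts of $\partial f(p)/\partial p_j$ serving as the multipliers of the upper and lower bounds on $p_j$. Throughout, $\|\cdot\|$ is the Euclidean norm.

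## 2 Freezing the Decision Function

For a fixed $\omega$, a *pattern* $b=\{b_t:t\in\mathcal T\}$ selects an index $b_t\in\{0\}\cup\mathcal L_{j_t}$ for each period. The *frozen revenue* $R^b(p,\omega)$ is the result of running (1)-(3) with the minimum in (2) replaced by $u_t=c_{b_t t}$. Frozen sales need not be feasible, since we use them only for comparison. No minimum remains in $R^b$, so it is differentiable in $p$.

We say that $b$ is *active* at $p$ if, in the original recursion at prices $p$, the index $b_t$ attains the minimum in (2) for every $t$. The original and frozen recursions then agree period by period, so that

$$R(p,\omega)=R^b(p,\omega)\qquad\text{whenever $b$ is active at $p$}. \tag{5}$$

When exactly one pattern $b$ is active at $p$, the stochastic gradient is

$$g(p,\omega)=\nabla R^b(p,\omega).$$

This is the vector computed by equations (5)-(8) of Kunnumkal and Topaloglu (2010), since those equations apply the chain rule and differentiate each minimum through its smallest argument. When several patterns are active, $g(p,\omega)$ may be defined by any measurable rule, including theirs. Appendix A shows that this event has probability zero for each $p\in\mathcal P$.

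## 3 Stochastic Approximation Algorithm

Let $\Pi$ be the Euclidean projection on to $\mathcal P$, which truncates coordinate $j$ to $[0,\bar p_j]$ and therefore does not increase distances. For a given sequence of step sizes $\{\sigma_k\}$, the algorithm of Kunnumkal and Topaloglu (2010) is as follows.

**Algorithm 1**

**Step 1.** Start from any $p^1\in\mathcal P$ with $k=1$.

**Step 2.** Draw $\omega^k$ so that its distribution, conditional on $p^1,\omega^1,\ldots,\omega^{k-1}$, is that of $\omega$.

**Step 3.** Set $p^{k+1}=\Pi\big(p^k+\sigma_k\,g(p^k,\omega^k)\big)$.

**Step 4.** Replace $k$ with $k+1$ and return to Step 2.

Since convergence with probability one implies convergence in probability, the next result contains their Proposition 1.

**Proposition 1** *Consider the model in Section 1, and let the step sizes satisfy $\sigma_k\ge0$, $\sum_k\sigma_k=\infty$ and $\sum_k\sigma_k^2<\infty$. Then the iterates of Algorithm 1 satisfy $\operatorname{dist}(p^k,\Theta)\to0$ with probability one.*

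**Proof** Proposition 2 in Appendix A provides finite constants $K,M>0$ with two properties.

**(A.1)** The function $f$ is Lipschitz on $\mathcal P$ with modulus $K$. For each $p\in\mathcal P$, we have $\|g(p,\omega)\|\le K$ with probability one.

**(A.2)** For all $p,r\in\mathcal P$, the gradient $\nabla f(p)$ exists, equals $\mathbb E\{g(p,\omega)\}$ and satisfies
$$|f(r)-f(p)-\nabla f(p)\cdot(r-p)|\le M\,\|r-p\|^2.$$

For $p\in\mathcal P$, define the envelope and the gap by

$$V(p)=\max_{r\in\mathcal P}\big\{f(r)-M\|r-p\|^2\big\},\qquad \Delta(p)=V(p)-f(p)\ge0.$$

For each $r$, the expression in braces is Lipschitz in $p\in\mathcal P$ with modulus $2M\|\bar p\|$. Hence $V$ and $\Delta$ are Lipschitz and bounded on $\mathcal P$.

If $\Delta(p)=0$, then $f(p+s(r-p))-f(p)\le Ms^2\|r-p\|^2$ for all $r\in\mathcal P$ and $s\in(0,1]$. Dividing by $s$ and letting $s\to0$ shows that $p\in\Theta$. It is therefore enough to prove that $\Delta_k=\Delta(p^k)$ tends to zero with probability one, because every limit point of $\{p^k\}$ in the compact set $\mathcal P$ then lies in $\Theta$.

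Fix $p\in\mathcal P$ and $\sigma\ge0$, and let $r$ attain the maximum that defines $V(p)$. Write $g=g(p,\omega)$ and $p^+=\Pi(p+\sigma g)$. Since $\|r-p^+\|\le\|r-p-\sigma g\|$, we have

$$V(p^+)\ge f(r)-M\|r-p-\sigma g\|^2=V(p)+2M\sigma\,g\cdot(r-p)-M\sigma^2\|g\|^2. \tag{6}$$

By (A.2) and the choice of $r$,

$$\mathbb E\{g\}\cdot(r-p)\ge f(r)-f(p)-M\|r-p\|^2=\Delta(p).$$

Together with (A.1), this gives $\mathbb E\{V(p^+)\}\ge V(p)+2M\sigma\Delta(p)-MK^2\sigma^2$. By Step 2, we may apply this inequality at $p^k$, conditional on the past, to obtain

$$\mathbb E\{V(p^{k+1})\}-\mathbb E\{V(p^k)\}\ge2M\sigma_k\,\mathbb E\{\Delta_k\}-MK^2\sigma_k^2 .$$

We sum over $k$. The left side telescopes, $V$ is bounded and $\sum_k\sigma_k^2<\infty$, so the nonnegative series $\sum_k\sigma_k\Delta_k$ has finite expectation. Thus, with probability one,

$$\sum_{k=1}^\infty\sigma_k\Delta_k<\infty. \tag{7}$$

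Also with probability one, (A.1) and Steps 2 and 3 give $\|p^{k+1}-p^k\|\le K\sigma_k$ for all $k$. Fix a realization with both properties. Since $\Delta$ is Lipschitz, we have $|\Delta_{k+1}-\Delta_k|\le D\sigma_k$ for a constant $D$, and therefore

$$|\Delta_{k+1}^2-\Delta_k^2|\le2D\,\sigma_k\Delta_k+D^2\sigma_k^2 .$$

The right side is summable, so $\Delta_k^2$ converges. A positive limit would contradict (7), because $\sum_k\sigma_k=\infty$. Hence $\Delta_k\to0$. $\Box$

The argument is short because the penalty in $V$ uses the same constant $M$ as the remainder in (A.2), which turns the lower bound on $\mathbb E\{g\}\cdot(r-p)$ into exactly $\Delta(p)$. We never need the maximizer $r$ to be unique or the envelope to be differentiable.

The original proof could also be trimmed by noting that the theorem of Kushner and Clark (1978), as quoted there, asks only for a continuous gradient. That route would still leave the whole analysis of the iterates to the quoted theorem, and it would retain the connectedness assumption. The proof above includes this analysis and relies only on Appendix A.

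## 4 Conclusions

We gave an elementary proof that the pricing algorithm of Kunnumkal and Topaloglu (2010) approaches the Kuhn Tucker set of their smoothed problem under their step size conditions. Freezing the binding constraints produced a quadratic remainder bound, and a matching quadratic penalty turned this bound into convergence with probability one, without connectedness. As in the original theorem, the conclusion concerns the distance to the Kuhn Tucker set for fixed $\theta$ and $\epsilon$. It does not assert convergence to a single point or to a global maximizer.

## A Appendix: Proposition 2

**Proposition 2** *For the model in Section 1, there are finite constants $K,M>0$ such that* (A.1) *and* (A.2) *hold.*

**Proof** Let $\mathcal U$ be an open ball that contains $\mathcal P$. The candidates and the revenues $R$ and $R^b$ are formed from $p_j$, $\theta(q_t-p_{j_t})$, $\alpha_{it}$ and fixed constants by sums, differences, products and minima, and the number of operations is bounded independently of $\omega$ and $b$. Because $R^b$ involves no minima, the components of $\nabla R^b$ are formed in the same way once we add $\dot\theta(q_t-p_{j_t})$ to the list. Note that $\dot\theta$ is bounded, since $\theta$ is Lipschitz. Thus every item on the list is bounded and Lipschitz in $p\in\mathcal U$, uniformly in $\omega$, and the four operations preserve this property. Consequently, there is a constant $K>0$, independent of $\omega$ and $b$, such that

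$$c_{it},\ R,\ R^b\text{ and }\nabla R^b\text{ are Lipschitz on $\mathcal U$ with modulus }K. \tag{8}$$

Fix $p\in\mathcal P$. Let $m$ be the smallest value of $|c_{it}-c_{lt}|$ at prices $p$, over all periods $t$ and distinct indices $i,l\in\{0\}\cup\mathcal L_{j_t}$, with $m=\infty$ if there is no such pair. To bound the probability that $m$ is small, take a period $t$ and distinct $i,l\in\{0\}\cup\mathcal L$. At least one of these indices, say $i$, is a leg. Condition on every component of $\omega$ except $\alpha_{it}$. This fixes $j_t$, $q_t$ and $x_t$, so if both indices occur in period $t$, then $c_{it}-c_{lt}$ equals $\alpha_{it}$ plus a constant. It therefore falls in $[-\delta,\delta]$ with probability at most $2\delta/\epsilon$. There are at most $\tau|\mathcal L|^2$ choices of $t$ and $\{i,l\}$, so with $C=2\tau|\mathcal L|^2/\epsilon$ we get

$$\mathbb P\{m\le\delta\}\le C\delta\qquad\text{for all }\delta\ge0. \tag{9}$$

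Taking $\delta=0$ shows that, with probability one, exactly one pattern $b=b(\omega)$ is active at $p$, and then $g(p,\omega)=\nabla R^b(p,\omega)$. Statement (A.1) now follows from the Lipschitz bounds on $R$ and $R^b$ in (8).

Next, take $r\in\mathcal U$ and let $h=\|r-p\|$. As the prices move from $p$ to $r$, each candidate in the original recursion moves by at most $Kh$. If $m>2Kh$, then $b$ is still active at $r$, and (5) gives $R(r,\omega)=R^b(r,\omega)$. In any case, these two revenues differ by at most $2Kh$, since they agree at $p$ and satisfy (8). Therefore,

$$|R(r,\omega)-R^b(r,\omega)|\le2Kh\,\mathbf 1(m\le2Kh).$$

Since $R^b(p,\omega)=R(p,\omega)$ and $\nabla R^b$ has Lipschitz modulus $K$, the mean value theorem gives

$$|R^b(r,\omega)-R(p,\omega)-g(p,\omega)\cdot(r-p)|\le Kh^2.$$

Adding the last two inequalities, taking expectations and using (9), we obtain

$$\big|f(r)-f(p)-\mathbb E\{g(p,\omega)\}\cdot(r-p)\big|\le(K+4CK^2)\,\|r-p\|^2 .$$

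This holds for every $r$ in the open set $\mathcal U$. By the definition of the derivative, $f$ is differentiable at $p$ with $\nabla f(p)=\mathbb E\{g(p,\omega)\}$, and (A.2) holds with $M=K+4CK^2$. $\Box$
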